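# APPROXIMATE SOLUTIONS TO POLYNOMIAL VECTOR VARIATIONAL INEQUALITIES ON THE UNIT BALL OF $\ell_p$: EXISTENCE, NONEXISTENCE, AND THE SHARP DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far compactness can be removed from the existence theorems of Tang, Lang and Yang for approximate vector variational inequalities. Let $1<p<\infty$, and let $E$ be a convex improvement set with respect to a solid cone, with $0\notin\mathrm{cl}(E)$. We prove that the problem defined by $E$ on the closed unit ball of $\ell_p$ is solvable for every continuous polynomial operator of degree at most $d$ if and only if $d<p$. No monotonicity is assumed. For integer $p$, exact solutions can already fail to exist in degree $p-1$. We also show that, if $d\ge p$ is even, every noncompact closed convex subset of $\ell_p$ carries an unsolvable problem of degree at most $d$. Likewise, a nonempty closed convex subset of a Hilbert space is compact if and only if all quadratic problems on it are solvable. Affine problems do not suffice for this characterization.

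**Keywords.** Approximate solutions; Improvement set; Noncompact feasible set; Polynomial operator; Vector variational inequalities.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1]. Approximate solutions were defined by Chen and Craven [2] through a translated cone, and by Yang and Zheng [3] through an error in norm. Tang, Lang and Yang [4] brought these notions together by means of improvement sets, which Gutiérrez et al. [5] had used in vector optimization. They proved two existence theorems under compactness assumptions, and asked in their conclusion what can be said in the noncompact case.

Exact solutions on noncompact sets have been studied at length. Brezis [6] obtained them for pseudomonotone operators in reflexive spaces. Frasca and Villani [7] constructed an affine operator with no solution on a Hilbert ball. Ernst and Théra [8] showed that, for a linear operator on a Hilbert space, pseudomonotonicity is necessary for solvability on all bounded closed convex sets. Ricceri [9] gave an existence result for smooth operators on sufficiently small balls.

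For approximate solutions, the closest negative results come from fixed point theory. Extending work of Benyamini and Sternfeld [10], Lin and Sternfeld [11] found, on every noncompact closed convex set, a Lipschitz self-map $T$ with $\inf_x\|x-T(x)\|>0$. In a Hilbert space, the variational inequality for $x\mapsto x-T(x)$ then has no approximate solution of small tolerance. This does not settle the question for polynomial operators, because the Weierstrass theorem fails on the Hilbert ball [12].

We settle that question on the unit ball of $\ell_p$, $1<p<\infty$. For a convex improvement set $E$ with $0\notin\mathrm{cl}(E)$, every polynomial operator of degree less than $p$ has an approximate solution (Theorem 3.1), and some operator of degree $\lceil p\rceil$ has none (Theorem 4.1). For even $d\ge p$, counterexamples of degree at most $d$ exist on every noncompact closed convex subset of $\ell_p$ (Theorem 4.2). In Hilbert spaces, this replaces the Lipschitz operator above by a quadratic one.

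Two cases of Theorem 3.1 follow from classical facts. In degrees $d<p-1$, the Pełczyński–Pitt theorem [13, 14] makes the scalarized operator weak-to-norm continuous, and [6] gives exact solutions. The affine case in $\ell_2$ follows from a resolvent argument. To our knowledge, the remaining range $p-1\le d<p$, $p\ne2$, and the polynomial counterexamples are new. In this range, finite-dimensional solutions can lose mass at infinity, as in the concentration-compactness theory of Lions [15]. The main step, for noninteger $p$, is to show that a scaling symmetry and a small generic perturbation prevent this loss along a connected branch of solutions.

The paper is arranged as follows. Section 2 fixes notation and reduces the problems to a scalar gap. Section 3 proves existence in degrees below $p$. Section 4 constructs the counterexamples, and Section 5 records what remains open.

## 2. Preliminaries

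Throughout, $X$ and $Y$ are real Banach spaces, $\mathbb B_X$ is the closed unit ball of $X$, and $L(X,Y)$ is the space of bounded linear operators. A *polynomial of degree at most $d$* is a map $x\mapsto\sum_{j=0}^dB_j(x,\dots,x)$, where each $B_j$ is bounded and $j$-linear. Polynomials are bounded and Lipschitz on bounded sets.

We fix $1<p<\infty$ and put $q=p/(p-1)$ and $\beta=1/(p-1)$. The unit vectors are denoted by $e_n$. Powers, absolute values and positive parts of sequences are taken coordinatewise. The map
$$J:\ell_p\to\ell_q,\qquad (Jx)_n=\operatorname{sgn}(x_n)|x_n|^{p-1},$$
is a bijection with $\|Jx\|=\|x\|^{p-1}$ and $\langle Jx,x\rangle=\|x\|^p$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and $J^{-1}y=y^\beta$ for $y\ge0$.

Let $K\subset Y$ be a proper, pointed, closed convex cone with nonempty interior.

**Definition 2.1.** [5] A nonempty set $E\subset Y$ is an *improvement set* if $E+K=E$ and $0\notin E$.

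Such a set has nonempty interior, since it contains $E+\mathrm{int}(K)$.

**Definition 2.2.** [4] For a nonempty set $A\subset X$, a map $F:X\to L(X,Y)$ and an improvement set $E$, consider the problems
$$\text{find }\bar x\in A\text{ such that }F(\bar x)(y-\bar x)\notin-\mathrm{int}(E)\quad\forall y\in A,\tag{EWVVI}$$
$$\text{find }\bar x\in A\text{ such that }F(\bar x)(y-\bar x)\notin-E\quad\forall y\in A.\tag{EVVI}$$

Every solution of (EVVI) solves (EWVVI). The condition $0\notin\mathrm{cl}(E)$ says that the tolerance $\inf_{e\in E}\|e\|$ used in [4] is positive.

For $f:X\to X^*$ and nonempty sets $D,S\subset X$, put
$$\Gamma(f;D,S)=\inf_{x\in D}\ \sup_{y\in S}\ \langle f(x),x-y\rangle,\qquad\Gamma(f;A)=\Gamma(f;A,A)\ge0.$$
The number $\Gamma(f;D,S)$ does not decrease when $D$ shrinks or $S$ grows.

**Lemma 2.1.** *Let $A\subset X$ be nonempty and convex, and let $E$ be an improvement set.*

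(i) *Suppose that $E$ is convex, $0\notin\mathrm{cl}(E)$, and $\Gamma(f;A)=0$ for all polynomials $f:X\to X^*$ of degree at most $d$. Then* (EVVI) *is solvable for all polynomials $F$ of degree at most $d$.*

(ii) *If $\Gamma(f;A)>0$ for some polynomial $f$ of degree at most $d$, then* (EWVVI) *is unsolvable for some polynomial $F$ of degree at most $d$.*

*Proof.* (i) By separation, there is $c^*\in Y^*$ with $c^*\ge1$ on $E$. Put $f(x)=F(x)^*c^*$, and choose $\bar x\in A$ with $\langle f(\bar x),\bar x-y\rangle<1$ for all $y\in A$. Then $F(\bar x)(\bar x-y)\notin E$ for all $y\in A$.

(ii) Take $0<\varepsilon<\Gamma(f;A)$ and $e\in\mathrm{int}(E)$, and put $F(x)h=\varepsilon^{-1}\langle f(x),h\rangle e$. For each $x\in A$, convexity gives $y\in A$ with $\langle f(x),x-y\rangle=\varepsilon$. Then $F(x)(y-x)=-e$. □

## 3. Existence Theorems

In this section, we prove solvability on $\mathbb B_{\ell_p}$ in all degrees below $p$. We start with two known results.

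**Lemma 3.1.** (**Pełczyński–Pitt Theorem**) [13, 14] *If $1\le j<p$, every bounded $j$-linear form on $\ell_p$ is jointly weakly sequentially continuous.*

**Lemma 3.2.** (**Browder's Continuation Theorem**) [16] *Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Theta:D\times[a,b]\to D$ be continuous. Then $\{(x,\lambda):\Theta(x,\lambda)=x\}$ has a compact connected subset meeting both $D\times\{a\}$ and $D\times\{b\}$.*

We use Lemma 3.2 in the following standard form.

**Lemma 3.3.** *Let $D$ be the closed unit ball of $\ell_p^n$, let $0<\lambda_0<\Lambda$, and let $h:D\times[\lambda_0,\Lambda]\to\ell_q^n$ be continuous with $\sup\|h\|<\Lambda$. Then some connected set of solutions of $h(x,\lambda)=\lambda Jx$ contains a point with $\lambda=\Lambda$, and a point with $\lambda=\lambda_0$ or $\|x\|=1$.*

*Proof.* Let $\Theta(x,\lambda)$ be the radial retraction of $J^{-1}(h(x,\lambda)/\lambda)$ onto $D$, and let $Z$ be the set given by Lemma 3.2. The closed set $Z_0=Z\cap\{\|h\|\le\lambda\}$ consists of solutions and contains a point with $\lambda=\Lambda$. If $Z_0=Z$, we are done.

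Otherwise, we use the fact that every component of a nonempty proper closed subset of a continuum meets the relative boundary of that subset [17, Chapter V]. On the relative boundary of $Z_0$ we have $\|h\|=\lambda$, and hence $\|x\|=1$. □

Given a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$, called blocks, let $\Pi_k$ be the coordinate projection onto $I_k$. Put $\Pi_0=0$ and
$$x_{[k]}=(\Pi_{k-1}+\Pi_k+\Pi_{k+1})x,\qquad\text{so that}\qquad\sum_k\|x_{[k]}\|^p\le3\|x\|^p.\tag{3.1}$$
The next lemma shows that, in degrees below $p$, only neighbouring blocks interact up to a small error.

**Lemma 3.4.** *Let $1\le d<p$. Let $g:\ell_p\to\ell_q$ be a polynomial of degree at most $d$, with $d$-homogeneous part $P$, possibly zero. Given $\eta>0$ and $n_0\in\mathbb N$, the blocks can be chosen with $I_1\supset\{1,\dots,n_0\}$ so that the maps*
$$\tilde P(x)=\sum_k\Pi_kP(x_{[k]}),\qquad\tilde g(x)=\tilde P(x)+\Pi_1(g-P)(\Pi_1x)$$
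*satisfy $\|P(x)-\tilde P(x)\|\le\eta\|x\|^d$ on $\ell_p$ and $\|g(x)-\tilde g(x)\|\le\eta$ on $\mathbb B_{\ell_p}$.*

*Proof.* Let $B$ be a bounded form of order less than $p$, and let $\varepsilon>0$. There is $n$ such that $|B|\le\varepsilon$ on unit vectors whenever one argument is supported beyond $n$. Indeed, otherwise we could pass to weakly convergent subsequences of the arguments, one of them weakly null, and contradict Lemma 3.1.

The homogeneous parts of $g-P$ correspond to forms of order at most $d$. Hence there is $n_1\ge n_0$ such that, with $I_1=\{1,\dots,n_1\}$,
$$\|(g-P)(x)-\Pi_1(g-P)(\Pi_1x)\|\le\eta/2\qquad(\|x\|\le1).$$

Write $\langle P(x),y\rangle=B(x,\dots,x,y)$, and choose $\varepsilon_k>0$ with $4d\sum_k\varepsilon_k\le\eta$. Fixing one argument of $B$ at a basis vector leaves a form of order $d$. We can therefore choose $n_{k+1}>n_k$ such that $|B|\le\varepsilon_k$ on unit vectors whenever one argument is supported in $[1,n_k]$ and another beyond $n_{k+1}$.

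Put $I_k=\mathbb N\cap(n_{k-1},n_k]$ for $k\ge2$. Replacing $x$ by $x_{[k]}$ in one argument at a time gives
$$\|\Pi_kP(x)-\Pi_kP(x_{[k]})\|\le d(\varepsilon_{k-2}+\varepsilon_k)\|x\|^d,$$
where $\varepsilon_{-1}=\varepsilon_0=0$. Summing over $k$ yields $\|P(x)-\tilde P(x)\|\le\frac\eta2\|x\|^d$, and both assertions follow. □

For the next two propositions, put $d=\lceil p\rceil-1$, so that $p-1\le d<p$. Let $f:\ell_p\to\ell_q$ be a polynomial of degree at most $d$, and let $g=-f$. With the notation of Lemma 3.4, fix $C\ge1$ such that $\|P(x)\|\le C\|x\|^d$, and write $g_k=\Pi_k\tilde g$. For $k\ge2$, the map $g_k$ is $d$-homogeneous, depends only on $x_{[k]}$, and satisfies
$$\|g_k(x)\|\le C\|x_{[k]}\|^d.\tag{3.2}$$
If $\|x\|\le1$, $\mu\ge0$ and $\mu(1-\|x\|)=0$, then
$$\sup_{\|y\|\le1}\langle f(x),x-y\rangle=\|g(x)\|-\langle g(x),x\rangle\le2\|g(x)-\mu Jx\|.\tag{3.3}$$

**Proposition 3.1.** *If $p$ is not an integer, then $\Gamma(f;\mathbb B_{\ell_p})=0$.*

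*Proof.* Here $d>p-1$, so $dq>p$. Fix $0<\delta<1$ and apply Lemma 3.4 with $\eta=\delta$. Put
$$\Lambda_0=2+\sup_{\|x\|\le1}\|g(x)\|,\qquad\rho(\lambda)=\lambda^{1/(d+1-p)}.$$
Choose $b>0$ such that
$$3C^q\big(2b\rho(\Lambda_0)\big)^{dq-p}\le\delta^q.\tag{3.4}$$
Then choose an integer $m\ge2+3(b\rho(\delta))^{-p}$ and a number $\Lambda>\Lambda_0$ with $b\rho(\Lambda)\ge1$. Let $\varphi(t)=\min\{1,(t/b-1)_+\}$.

**Step 1: a generic perturbation.** For $3\le i\le m$, let $\Omega_i$ be the set of vectors $u$ supported in $I_i\cup\dots\cup I_m$ such that $\|u_{[k]}\|>b$ for $i\le k\le m$. It is open in the corresponding finite-dimensional space. Define
$$\Psi_i(u)=\left(\frac{J\Pi_ku}{\varphi(\|u_{[k]}\|)}-g_k(u)\right)_{k=i}^m,\qquad u\in\Omega_i.$$
The domain and the target of $\Psi_i$ have the same dimension. If $p>2$, then $\Psi_i$ is locally Lipschitz. If $p<2$, then $\Psi_i\circ J^{-1}$ is locally Lipschitz. In either case, the area formula [18, Section 3.3] shows that almost every fibre of $\Psi_i$ is at most countable.

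We can therefore choose $\zeta=(\zeta_k)_{k=2}^m$, with $\zeta_k\in\mathbb R^{I_k}$ and $\|\zeta\|_q\le\delta b^d$, such that
$$\Psi_i^{-1}(\zeta_i,\dots,\zeta_m)\text{ is at most countable for }3\le i\le m.\tag{3.5}$$

**Step 2: a finite system.** For $x\in\mathbb B_{\ell_p}$ supported in the first $m$ blocks and $\lambda\in[\delta,\Lambda]$, write $\rho=\rho(\lambda)$ and consider
$$\lambda J\Pi_1x=g_1(x),\qquad\lambda J\Pi_kx=\varphi(\|x_{[k]}\|/\rho)\big(g_k(x)+\rho^d\zeta_k\big)\quad(2\le k\le m).\tag{3.6}$$
If one of the factors $\varphi$ is nonzero, then $\rho<1/b$. Thus the terms containing $\zeta$ have total norm at most $\delta$, and the whole right-hand side has norm at most $\Lambda_0$.

Lemma 3.3 gives a connected set $Z$ of solutions of (3.6). It contains a point with $\lambda=\Lambda$, and a point $(\bar x,\bar\lambda)$ with $\bar\lambda=\delta$ or $\|\bar x\|=1$. In both cases $\bar\lambda\le\Lambda_0$.

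**Step 3: the last block vanishes on $Z$.** For a solution of (3.6), put $u=x/\rho$. Since $\lambda\rho^{p-1}=\rho^d$, the equations with $k\ge2$ become
$$J\Pi_ku=\varphi(\|u_{[k]}\|)\big(g_k(u)+\zeta_k\big),\tag{3.7}$$
in which $\lambda$ no longer appears.

Call $k\in\{2,\dots,m\}$ *active* if $\|u_{[k]}\|>b$. If $k$ is not active, (3.7) gives $\Pi_ku=0$. By (3.1), the number of active indices is at most $3(b\rho(\delta))^{-p}\le m-2$.

Suppose that $m$ is active, and let $\{i,\dots,m\}$ be the longest interval of active indices ending at $m$. Then $i\ge3$ and $\Pi_{i-1}u=0$. Hence $\sum_{k=i}^m\Pi_ku$ belongs to the fibre in (3.5).

It follows that the continuous map $(x,\lambda)\mapsto\Pi_mx/\rho(\lambda)$ takes at most countably many values on $Z$. Since $Z$ is connected, this map is constant. At $\lambda=\Lambda$ no index is active, so the constant is zero. In particular, $\Pi_m\bar x=0$, and therefore $g_k(\bar x)=0$ for all $k>m$.

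**Step 4: the error.** If the factor $\varphi$ in (3.6) is less than $1$ at $(\bar x,\bar\lambda)$, then $\|\bar x_{[k]}\|\le2b\rho(\Lambda_0)$. By (3.1), (3.2) and (3.4), the sum of $\|g_k(\bar x)\|^q$ over these indices is at most $\delta^q$. Together with Step 3, this gives $\|\tilde g(\bar x)-\bar\lambda J\bar x\|\le2\delta$, and hence
$$\|g(\bar x)-\bar\lambda J\bar x\|\le3\delta.$$
Apply (3.3) with $\mu=\bar\lambda$ if $\|\bar x\|=1$, and with $\mu=0$ otherwise. We obtain $\Gamma(f;\mathbb B_{\ell_p})\le8\delta$, and $\delta$ is arbitrary. □

For integer $p$, the maps $P$ and $J$ have the same homogeneity, so the scaling above is unavailable. We instead stop at the largest approximate eigenvalue at infinity and supply the missing norm by an approximate eigenvector. The latter device is familiar from the hard case of the trust region problem [19].

**Proposition 3.2.** *If $p$ is an integer, then $\Gamma(f;\mathbb B_{\ell_p})=0$.*

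*Proof.* Now $d=p-1$ and $dq=p$. Let $\mathcal M$ be the set of $\mu\ge0$ such that, for every $n$,
$$\inf\{\|P(u)-\mu Ju\|:\|u\|=1,\ u\text{ is supported beyond }n\}=0.$$
This set is closed and contained in $[0,C]$. Put $\mu_*=\max(\mathcal M\cup\{0\})$, fix $\delta>0$, and let $\lambda_0=\mu_*+\delta$.

There are $\alpha>0$ and $n_0$ such that
$$\|sP(u)-\lambda Ju\|\ge3\alpha\|u\|^d\tag{3.8}$$
for all $s\in[0,1]$, $\lambda\ge\lambda_0$ and $u$ supported beyond $n_0$. Otherwise, there would be such parameters $s_i,\lambda_i$ and unit vectors $u^i$ supported beyond $i$ with $s_iP(u^i)-\lambda_iJu^i\to0$. Along a subsequence, $\lambda_i\to\lambda\ge\lambda_0$ and $s_i\to s>0$. Then $\lambda/s\in\mathcal M$, contrary to the choice of $\mu_*$.

Apply Lemma 3.4 with this $n_0$ and $\eta=\min\{\alpha,\delta\}$. Then (3.8) holds with $\tilde P$ and $2\alpha$ in place of $P$ and $3\alpha$.

Let $N\ge1$ be an integer. Choose $s_k\in[0,1]$ and $m>N+2$ such that
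$$s_k=1\ \ (k\le N+2),\qquad s_k=0\ \ (k>m),\qquad|s_{k+1}-s_k|\le\frac{\alpha}{3CN}.$$
Lemma 3.3 yields $x\in\mathbb B_{\ell_p}$, supported in the first $m$ blocks, and $\lambda\ge\lambda_0$ such that
$$\lambda J\Pi_kx=s_kg_k(x)\quad\text{for all }k,\tag{3.9}$$
with $\|x\|=1$ or $\lambda=\lambda_0$.

For $i\ge2$, put $u=\sum_{k=i}^{i+N}\Pi_kx$. By (3.1), $\|\tilde P(u)\|\le3C\|u\|^d$. For $i<k<i+N$, equation (3.9) shows that the $k$th block of $s_i\tilde P(u)-\lambda Ju$ equals $(s_i-s_k)\Pi_k\tilde P(u)$. The only other blocks that can be nonzero have indices $i-1$, $i$, $i+N$ and $i+N+1$. Estimating them by the bound on $P$ and (3.9), we get
$$2\alpha\|u\|^d\le\alpha\|u\|^d+3C\big(\|x_{[i]}\|^d+\|x_{[i+N]}\|^d\big).$$
Thus, with $C_1$ independent of $i$ and $N$,
$$\sum_{k=i}^{i+N}\|\Pi_kx\|^p\le C_1\big(\|x_{[i]}\|^p+\|x_{[i+N]}\|^p\big).$$
Summing over $i\ge2$ gives $\sum_{k\ge N+2}\|\Pi_kx\|^p\le6C_1/(N+1)$. Consequently,
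$$\|\tilde g(x)-\lambda Jx\|^q\le\sum_{k\ge N+3}\|g_k(x)\|^q\le\frac{18C^qC_1}{N+1}\le\delta^q$$
if $N$ is large enough.

If $\|x\|=1$, then (3.3) gives $\Gamma(f;\mathbb B_{\ell_p})\le4\delta$. Otherwise $\lambda=\lambda_0$, so $\|\tilde g(x)-\mu_*Jx\|\le2\delta$. If $\mu_*=0$, then (3.3) gives the bound $6\delta$.

It remains to treat $\|x\|<1$ and $\mu_*>0$. Choose a unit vector $v$ supported beyond $I_{m+2}$ with $\|P(v)-\mu_*Jv\|\le\delta$. Put $t=(1-\|x\|^p)^{1/p}$ and $z=x+tv$. Then
$$\|z\|=1,\qquad\tilde g(z)=\tilde g(x)+t^d\tilde P(v),\qquad Jz=Jx+t^dJv.$$
Hence $\|g(z)-\mu_*Jz\|\le5\delta$, and (3.3) gives the bound $10\delta$. Since $\delta$ is arbitrary, the proof is finished. □

**Theorem 3.1.** *Let $1<p<\infty$ and $A=\mathbb B_{\ell_p}$. Let $E$ be a convex improvement set with $0\notin\mathrm{cl}(E)$. If $F:\ell_p\to L(\ell_p,Y)$ is a polynomial of degree less than $p$, then* (EVVI) *and* (EWVVI) *are solvable.*

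*Proof.* Combine Propositions 3.1 and 3.2 with Lemma 2.1 (i). □

**Remark 3.1.** Neither existence theorem of [4] covers this situation. Theorem 3.2 there assumes that $A$ is compact. Theorem 3.1 there assumes that $\{x\in A:F(x)(y-x)\notin-\mathrm{int}(E)\}$ is compact for some $y\in A$. When $0\notin\mathrm{cl}(E)$, this set contains a neighbourhood of $y$ in $\mathbb B_{\ell_p}$, so it is not compact.

The following example shows that the condition $0\notin\mathrm{cl}(E)$ cannot be omitted. For $p=2$, the phenomenon is that of [7].

**Example 3.1.** Let $p\ge2$ be an integer, and let $f=-g$, where
$$g(x)=\tfrac13(e_1-e_2)+(0,x_1^{p-1},x_2^{p-1},\dots).$$
An exact solution of the scalar problem on $\mathbb B_{\ell_p}$ would satisfy $g(x)=\lambda y$, where $y=Jx$, $\lambda\ge0$ and $\lambda(1-\|x\|)=0$. The first coordinate forces $\lambda>0$, so $\|y\|_q=1$. Moreover,
$$y_1=\frac1{3\lambda},\qquad y_2=\frac{1-\lambda}{3\lambda^2},\qquad|y_{n+1}|=\frac{|y_n|}\lambda\quad(n\ge2).$$
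For $\lambda<1$ this sequence is unbounded, and for $\lambda\ge1$ we have $\|y\|_1\le2/3$. Thus (EWVVI) with $Y=\mathbb R$ and $E=(0,\infty)$ is unsolvable for an operator of degree $p-1$.

## 4. Nonexistence Theorems for Problems (EWVVI) and (EVVI)

This section shows that the degree bound in Theorem 3.1 is optimal. We first construct a map without approximate fixed points from polynomials of degree at most $d$, the map $J^{-1}$, and finitely many scalar functions. We then turn it into a single polynomial operator by adding variables.

### 4.1. A Map without Approximate Fixed Points

As in the constructions of [10, 11], points are pushed along an infinite path of segments. What we need in addition is the special form of the map.

Fix an integer $d\ge p$, and let $d_1$ be the even one of $d-1$ and $d$. For integers $1\le l<L$, to be chosen below, define homogeneous polynomials $P_1,\dots,P_L:\ell_p\to\ell_q$ by
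$$P_1(\omega)=\omega^{d_1},\qquad P_{l+1}(\omega)=(\omega_n^d+\omega_{n+1}^d)_n,\qquad P_k(\omega)=\omega^d\ \text{ for the other }k.$$
They take values in $\ell_q$ because $(d-1)q\ge p$. Put
$$W_0(x)=x,\qquad W_k(x)=J^{-1}P_k(W_{k-1}(x))\quad(1\le k\le L).$$
Then $W_k(x)\ge0$ for $k\ge1$. For $j\in\mathbb Z$, let $U_j$ be the bounded operator on $\ell_q$ given by $U_je_n=e_{\max\{1,n+j\}}$.

**Lemma 4.1.** *There are $l<L$ and bounded continuous functions $a_*,a_{-2},\dots,a_2:\mathbb R^2\to\mathbb R$ with the following property. Put*
$$H(\omega,\omega')=a_*(\sigma)e_1+\sum_{j=-2}^2a_j(\sigma)\,U_j\big((\omega')^{d-1}\big),\qquad\sigma=\Big(\sum_n\omega_n^d,\ \sum_n(\omega'_n)^d\Big),\tag{4.1}$$
*and $T(x)=J^{-1}H(W_l(x),W_L(x))$. Then $T(x)\ge0$ and $\sum_nT(x)_n^{p-1}\le3$ for all $x\in\ell_p$, and*
$$\inf_{x\in\ell_p}\|x-T(x)\|>0.$$

*Proof.* **Step 1: definition.** We have $W_l(x)^d=|x|^a$ and $W_L(x)=v(x)^b$, where
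$$a=d_1(d\beta)^l,\qquad b=\beta(d\beta)^{L-l-1},\qquad v(x)_n=|x_n|^a+|x_{n+1}|^a.$$
Since $d\beta>1$, we can fix $l$ so that $a\ge p$ and $2^{-a\beta}\le1/100$. Put $\delta=6^{-a\beta}/100$. The number $N=(d-1)b$ tends to infinity with $L$, so
$$\nu=3(5/7)^{N-1}$$
can be made as small as we wish. We require $\nu\le1/3$ now, and impose two further smallness conditions below.

Define
$$\mu(x)=\sum_n|x_n|^a,\qquad\kappa(x)=\|v(x)\|_{db},\qquad c(x)=\frac{\kappa(x)}{\mu(x)+\delta},\qquad c_\infty(x)=\frac{\|v(x)\|_\infty}{\mu(x)+\delta}.$$
Both $c$ and $c_\infty$ are uniformly continuous on bounded subsets of $\ell_p$. We have $c\ge c_\infty$, and $c_\infty$ does not depend on $L$.

Choose continuous functions $\chi:\mathbb R\to[0,1]$ and $\theta:\mathbb R\to[-2,2]$ with
$$\chi=0\text{ on }(-\infty,0.7],\quad\chi=1\text{ on }[0.8,\infty),\quad\theta=-2\text{ on }(-\infty,0.8],\quad\theta=2\text{ on }[0.9,\infty).$$
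Extend $j\mapsto U_j$ to real indices by linear interpolation. With $c=c(x)$ and $u=(v(x)/\kappa(x))^N$, put
$$h(x)=\chi(c)\,U_{\theta(c)}u+(1-\chi(c))e_1,\qquad T(x)=h(x)^\beta,\tag{4.2}$$
where the first term of $h$ is read as zero if $c\le0.7$.

This has the form (4.1). Indeed, at $(\omega,\omega')=(W_l(x),W_L(x))$ we have $\mu=|\sigma_1|$, $\kappa=|\sigma_2|^{1/(db)}$ and $u=\kappa^{-N}(\omega')^{d-1}$. These formulas define the coefficients on all of $\mathbb R^2$. They are bounded and continuous, because $\kappa\ge0.7\delta$ wherever $\chi(c)\ne0$.

**Step 2: concentration.** Suppose that $c(x)>0.7$, and let $I=\{n:v_n>\mu/2\}$. Since $v_i+v_j\le\mu$ for $|i-j|\ge2$, the set $I$ lies in two adjacent indices. Outside $I$ we have $v_n/\kappa\le5/7$. Also $\sum_nv_n/\kappa\le3$. Hence
$$\sum_{n\notin I}u_n\le\nu.$$
Since $\sum_nu_n^{d/(d-1)}=1$, we have $u_n\le1$ and $\sum_nu_n\ge1$. Therefore $2/3\le\sum_{n\in I}u_n\le2$, and in particular $I\neq\emptyset$.

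Put $k=\min I$. From $0.7\delta\le\kappa\le2\mu$ and $v_k>\mu/2$, we obtain
$$\max\{|x_k|,|x_{k+1}|\}\ge(\delta/12)^{1/a}.\tag{4.3}$$

Let $h^0(x)$ be given by (4.2) with $u$ replaced by its restriction to $I$. For $c(x)\le0.7$, put $h^0(x)=e_1$. The operators $U_\theta$ preserve the sum of a nonnegative sequence. Thus, for every $x$,
$$\|h(x)-h^0(x)\|_1\le\nu,\qquad2/3\le\|h^0(x)\|_1\le2.\tag{4.4}$$
This proves $\sum_nT(x)_n^{p-1}\le3$.

**Step 3: displacement.** We distinguish two cases.

*Case 1: either $c(x)\ge0.9$, or $0.7<c(x)\le0.8$ and $k\ge2$.* The shift in (4.2) is $U_2$ or $U_{-2}$, respectively, and $h^0(x)$ vanishes at $k$ and $k+1$. By (4.3) and (4.4),
$$\|x-T(x)\|\ge(\delta/12)^{1/a}-\nu^\beta,$$
which is positive for small $\nu$.

*Case 2: all other $x$.* Here $c(x)<0.9$. We claim that, outside some pair of adjacent indices, $h^0(x)$ has at most one nonzero entry, and that this entry is at most $\|h^0(x)\|_\infty/2$.

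If $c(x)\le0.8$, then $h^0(x)$ is a multiple of $e_1$, and the claim holds. Otherwise, $h^0(x)$ is the image of some $se_k+te_{k+1}$, with $s,t\ge0$, under some $(1-\tau)U_j+\tau U_{j+1}$, with $\tau\in[0,1]$. If $k+j\le0$, this image is supported in $\{1,2\}$. If $k+j\ge1$, its entries at three consecutive indices are
$$(1-\tau)s,\qquad\tau s+(1-\tau)t,\qquad\tau t,$$
and the others vanish. The product of the outer entries is at most one quarter of the square of the middle one. This proves the claim.

Put $y=h^0(x)^\beta$. By the claim and (4.4), $\|h^0(x)\|_\infty\ge1/6$. Hence $\mu(y)\ge100\delta$ and $\|v(y)\|_\infty\ge0.99\,\mu(y)$, which gives $c_\infty(y)>0.98$. By (4.4) and the uniform continuity of $c_\infty\circ J^{-1}$ on bounded sets, a sufficiently small $\nu$ ensures that
$$c(T(x))\ge c_\infty(T(x))\ge0.95$$
throughout Case 2.

Now fix $L$ so that all conditions on $\nu$ hold. In Case 2 we have $c(T(x))-c(x)\ge0.05$. Since $T$ is bounded and $c$ is uniformly continuous on bounded sets, $\|x-T(x)\|$ has a positive lower bound in this case as well. □

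### 4.2. Reduction of the Degree

Lowering the degree of a polynomial system by auxiliary variables is a standard device. Here the new variables must also fit into the feasible set, and their defining equations must be enforced by the variational inequality itself.

For a finite or countable set $I$, let $\Sigma_I$ be the set of finitely supported $y\ge0$ in $\mathbb R^I$ with $\sum_iy_i\le1$. Write $\Sigma_m$ if $I=\{1,\dots,m\}$. For a subset $S$ of a Banach space, put
$$S*\Sigma_I=\{((1-t)y,\,ty'):y\in S,\ y'\in\Sigma_I,\ 0\le t\le1\}.$$

We need one estimate. Let $r\ge2$ be even, and let $W\ge0$ satisfy $\sum_iW_i^{r-1}\le C_0$. For $\eta>0$, the vector $W^{(\eta)}=(W-\eta)_+$ is finitely supported, and
$$\|W^{(\eta)}\|_1\le C_0\eta^{2-r},\qquad\|W-W^{(\eta)}\|_r^r\le C_0\eta.$$
Recall that $(s^{r-1}-t^{r-1})(s-t)\ge2^{2-r}|s-t|^r$ for real $s,t$. Together with Hölder's inequality, this gives, for $\omega\in\ell_r(I)$ and $\Delta=\|\omega-W\|_r$,
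$$\langle\omega^{r-1}-W^{r-1},\ \omega-W^{(\eta)}\rangle\ge2^{2-r}\Delta^r-C_1\eta^{1/r}(1+\Delta^r),\tag{4.5}$$
where $C_1$ depends only on $r$ and $C_0$. If $I$ is a singleton, we may also take $\eta=0$.

**Lemma 4.2.** *Let $D,S$ be nonempty bounded subsets of a Banach space $Z$, let $R>0$, let $r\ge2$ be even, and let $V=\ell_r(I)$. Suppose that $W:D\to V$ is nonnegative and $\sup_{z\in D}\sum_iW(z)_i^{r-1}<\infty$. Let $\Phi:D\times V\to Z^*$ be such that the maps $\Phi(z,\cdot)$, $z\in D$, are uniformly bounded and uniformly equicontinuous on each bounded set. Assume that either*

(a) *$\|\Phi(z,\omega)\|\le C(1+\|\omega\|^r)$ on $D\times V$ for some $C$; or*

(b) *$I$ is a singleton.*

*If $f(z)=\Phi(z,W(z))$ satisfies $\Gamma(f;D,S)>0$, then there are $M,\varepsilon>0$ such that*
$$\hat f(z,w)=\Big(\Phi(z,w/\varepsilon),\ \frac M\varepsilon\big((w/\varepsilon)^{r-1}-W(z)^{r-1}\big)\Big)$$
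*satisfies $\Gamma(\hat f;D\times R\mathbb B_V,\ S*\Sigma_I)>0$.*

*Proof.* Put $4\gamma=\Gamma(f;D,S)$. Let $C_\eta>0$ bound $\|W(z)^{(\eta)}\|_1$ on $D$, and suppose that $t=\varepsilon C_\eta\le1$.

Given $(z,w)\in D\times R\mathbb B_V$, choose $y\in S$ with $\langle f(z),z-y\rangle\ge3\gamma$. The point
$$\hat y=\big((1-t)y,\ \varepsilon W(z)^{(\eta)}\big)$$
belongs to $S*\Sigma_I$. Write $\omega=w/\varepsilon$ and $\Delta=\|\omega-W(z)\|$. By (4.5), there is $C_1$, independent of $M$, $\eta$ and $\varepsilon$, such that
$$\langle\hat f(z,w),(z,w)-\hat y\rangle\ge3\gamma-C_1t-C_1\|\Phi(z,\omega)-f(z)\|+M2^{2-r}\Delta^r-MC_1\eta^{1/r}(1+\Delta^r).\tag{4.6}$$

In case (a), equicontinuity for small $\Delta$ and the growth bound for the remaining $\Delta$ give $C_2>0$ such that
$$C_1\|\Phi(z,\omega)-f(z)\|\le\gamma+C_2\Delta^r\tag{4.7}$$
for all $z\in D$ and $\omega\in V$. Take $M=2^{r-1}C_2$. Next choose $\eta>0$ with $MC_1\eta^{1/r}\le\min\{C_2,\gamma/2\}$. Finally choose $\varepsilon$ so that $t\le1$ and $C_1t\le\gamma/2$. The right-hand side of (4.6) is then at least $\gamma$.

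In case (b), take $\eta=0$ and first choose $\varepsilon$ so that $t\le1$ and $C_1t\le\gamma$. Now $|\omega|\le R/\varepsilon$, so (4.7) holds on this range for some $C_2$. The choice $M=2^{r-1}C_2$ again gives the lower bound $\gamma$. □

**Definition 4.1.** An operator $f:Z\to Z^*$ is *of type $d$* if
$$f(z)=Q_0(z)+\sum_{j=1}^ka_j(\sigma(z))Q_j(z),$$
where $Q_0$ and $\sigma:Z\to\mathbb R^n$ are polynomials of degree at most $d$, the maps $Q_1,\dots,Q_k$ are polynomials of degree at most $d-1$, and the functions $a_j$ are continuous.

**Lemma 4.3.** *Let $d\ge2$ and $R>0$, and let $D,S\subset Z$ be nonempty and bounded. If $f$ is of type $d$ and $\Gamma(f;D,S)>0$, then there are $m$ and a polynomial operator $\hat f$ of degree at most $d$ on $Z\times\mathbb R^m$ such that*
$$\Gamma(\hat f;D\times[-R,R]^m,\ S*\Sigma_m)>0.$$

*Proof.* The gap remains positive under a sufficiently small uniform perturbation of $f$ on $D$. Since $\sigma(D)$ is bounded in $\mathbb R^n$, we may assume that the $a_j$ are polynomials.

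List the components of $\sigma$, followed by the monomials in these components up to the largest degree of the $a_j$, in order of increasing degree. Add a constant to each entry to make it nonnegative on $D$. This gives functions $s_1,\dots,s_m$ with
$$s_i(z)=\phi_i(z,s_1(z),\dots,s_{i-1}(z)),\qquad f(z)=G(z,s_1(z),\dots,s_m(z)).$$
Here the $\phi_i$ are polynomials of degree at most $d$, since each monomial of degree at least two is a product of two earlier ones. The polynomial $G$ also has degree at most $d$, since $a_j\circ\sigma$ is affine in the $s_i$ and $Q_j$ has degree at most $d-1$.

Apply Lemma 4.2 (b) with $r=2$, $W=s_m$ and $\Phi(z,\omega)=G(z,s_1(z),\dots,s_{m-1}(z),\omega)$. The new operator has positive gap, and is a polynomial of degree at most $d$ in $(z,w,s_1(z),\dots,s_{m-1}(z))$. Repeat this step for $s_{m-1},\dots,s_1$. □

### 4.3. Counterexamples of Degree at Least $p$

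On the unit ball, the constraint itself supplies the map $J^{-1}$.

**Theorem 4.1.** *Let $1<p<\infty$ and $A=\mathbb B_{\ell_p}$. For every improvement set $E$, there is a polynomial $F:\ell_p\to L(\ell_p,Y)$ of degree at most $\lceil p\rceil$ for which neither* (EWVVI) *nor* (EVVI) *has a solution.*

*Proof.* Apply Lemma 4.1 with $d=\lceil p\rceil$. Choose $\varepsilon_0>0$ with $\varepsilon_0\sup_x\|T(x)\|\le1/4$. Then choose $\varepsilon>0$ such that
$$\varepsilon\sum_{k=1}^L\|W_k(x)\|\le1/4\qquad(\|x\|\le1/\varepsilon_0).$$
Put $c_0=0$ and $c_k=1+\beta c_{k-1}\deg P_k$. Let $\psi:\mathbb R\to[0,1]$ be continuous, with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$.

Let $Z$ be the $\ell_p$-sum of $\mathbb R$ and $L+1$ copies of $\ell_p$. For $z=(\xi,w_0,\dots,w_L)\in Z$, write $\omega_0=w_0/\varepsilon_0$ and $\omega_k=w_k/\varepsilon$ for $k\ge1$. Define
$$g(z)=\Big(1,\ \ \varepsilon_0^{p-1}\psi(\xi)\xi^{1-p}H(\xi^{-c_l}\omega_l,\xi^{-c_L}\omega_L),\ \ \varepsilon^{p-1}P_1(\omega_0),\ \dots,\ \varepsilon^{p-1}P_L(\omega_{L-1})\Big),$$
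where the second component is zero for $\xi\le1/4$. By (4.1), the powers of $\xi$ can be absorbed into the scalar coefficients. Hence $g$ is of type $d$.

We claim that $\Gamma(-g;\mathbb B_Z)>0$. Suppose instead that $z^i\in\mathbb B_Z$ and $\|g(z^i)\|-\langle g(z^i),z^i\rangle\to0$. The norms $\|g(z^i)\|$ are bounded and at least $1$, so we may assume that $\|g(z^i)\|^{-\beta}\to t\in(0,1]$. The functional $g(z^i)$ attains its norm at the unit vector $\|g(z^i)\|^{-\beta}J^{-1}g(z^i)$. Uniform convexity therefore gives
$$\|z^i\|\to1,\qquad z^i-tJ^{-1}g(z^i)\to0.\tag{4.8}$$

Write $x^i=\omega_0^i$. The first component of (4.8) gives $\xi^i\to t$. By induction on $k$, the last $L$ components give
$$\omega_k^i-t^{c_k}W_k(x^i)\to0\qquad(1\le k\le L).$$
The second component then gives
$$x^i-\psi(t)^\beta T(x^i)\to0.$$
By the choice of $\varepsilon_0$ and $\varepsilon$, we have $\limsup_i\sum_{k=0}^L\|w_k^i\|\le1/2$. Since $\|z^i\|\to1$, it follows that $t\ge1/2$. Thus $x^i-T(x^i)\to0$, contrary to Lemma 4.1. This proves the claim.

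Apply Lemma 4.3 to $-g$, with $D=S=\mathbb B_Z$ and $R=1$. The space $Z\oplus_p\ell_p^m$ is isometric to $\ell_p$. Its unit ball contains $\mathbb B_Z*\Sigma_m$ and is contained in $\mathbb B_Z\times[-1,1]^m$. We obtain a polynomial $f$ of degree at most $d$ with $\Gamma(f;\mathbb B_{\ell_p})>0$, and Lemma 2.1 (ii) applies. □

For even $d$, the map $J$ of $\ell_d$ is itself a polynomial. This allows us to dispense with the shape of the feasible set.

**Theorem 4.2.** *Let $X=\ell_p$ with $1<p<\infty$, and let $d\ge p$ be an even integer. Alternatively, let $X$ be a Hilbert space and $d=2$. Let $A\subset X$ be closed, convex and not compact. For every improvement set $E$, there is a polynomial $F:X\to L(X,Y)$ of degree at most $d$ for which neither* (EWVVI) *nor* (EVVI) *has a solution.*

*Proof.* **Step 1: a model problem.** We show that there is $\rho\ge1$ such that, for every $R>0$, some polynomial operator $f$ of degree at most $d$ on $\ell_d$ satisfies
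$$\Gamma(f;R\mathbb B_{\ell_d},\ \rho\Sigma_{\mathbb N})>0.\tag{4.9}$$

Apply Lemma 4.1 in $\ell_d$, that is, with $p=d$, and put
$$f_0(x)=x^{d-1}-T(x)^{d-1}=x^{d-1}-H(W_l(x),W_L(x)).$$
Use (4.5) with $r=d$, $W=T(x)$ and $\omega=x$. Since $\|x-T(x)\|$ is bounded away from zero, a sufficiently small $\eta>0$ gives
$$\inf_{x\in\ell_d}\langle f_0(x),x-T(x)^{(\eta)}\rangle>0.$$
All the vectors $T(x)^{(\eta)}$ lie in $\rho\Sigma_{\mathbb N}$ for some $\rho\ge1$. Hence $f_0$ satisfies (4.9) for every $R$.

Fix $R$. Apply Lemma 4.2 (a), with $r=d$, successively to $W_L,W_{L-1},\dots,W_1$. Each of these maps is nonnegative. Since $d_1=d$, we also have
$$\sum_nW_k(x)_n^{d-1}\le2\|W_{k-1}(x)\|_d^d,$$
which is bounded for $\|x\|\le R$.

The step for $W_k$ introduces the term $W_k(x)^{d-1}$, which we write as $P_k(W_{k-1}(x))$. Consequently, when the step for $W_k$ is reached, the operator depends on $W_k(x)$ only through $H$ (if $k\in\{l,L\}$) and through $P_{k+1}$ (if $k<L$). Replacing these occurrences by $\omega$ defines $\Phi$. The growth and continuity assumptions of Lemma 4.2 hold, because the $P_k$ have degree $d$ and the coefficients in (4.1) are bounded and continuous.

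After the last step, we have an operator of type $d$ on a sum of $L+1$ copies of $\ell_d$. Lemma 4.3 replaces it by a polynomial of degree at most $d$, at the cost of finitely many more coordinates. Relabel all coordinates by $\mathbb N$. The final domain contains $R\mathbb B_{\ell_d}$, and the final test set is contained in $\rho\Sigma_{\mathbb N}$. This proves (4.9).

**Step 2: transfer to $A$.** If $A$ is unbounded, the uniform boundedness principle gives a functional that is unbounded below on $A$. The corresponding constant operator has infinite gap, and Lemma 2.1 (ii) applies.

Suppose that $A$ is bounded. Then it is weakly compact, so there are $a_0,a_n\in A$ with $a_n\to a_0$ weakly and $\inf_{n\ge1}\|a_n-a_0\|>0$. A weakly null sequence in $\ell_p$ that is bounded away from zero has a subsequence equivalent to the unit vector basis, with complemented closed span [20, Section 2.1]. The same holds in a Hilbert space with $p=2$.

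Since $\ell_p\subset\ell_d$ continuously, after passing to a subsequence we obtain $Q\in L(X,\ell_d)$ with $Q(a_n-a_0)=\rho e_n$. Thus, for some $R$,
$$\rho\Sigma_{\mathbb N}\subset Q(A-a_0)\subset R\mathbb B_{\ell_d}.$$
For $f$ as in (4.9), the polynomial $x\mapsto Q^*f(Q(x-a_0))$ has degree at most $d$ and positive gap on $A$. Lemma 2.1 (ii) finishes the proof. □

**Corollary 4.1.** *Let $1<p<\infty$, let $d\ge0$ be an integer, and let $E$ be a convex improvement set with $0\notin\mathrm{cl}(E)$. The following statements hold for each of* (EWVVI) *and* (EVVI).

(i) *The problem on $\mathbb B_{\ell_p}$ is solvable for all polynomials of degree at most $d$ if and only if $d<p$.*

(ii) *Let $d\ge2\lceil p/2\rceil$. The problem on a nonempty closed convex set $A\subset\ell_p$ is solvable for all polynomials of degree at most $d$ if and only if $A$ is compact. The same holds in every Hilbert space for $d\ge2$.*

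*Proof.* Part (i) follows from Theorems 3.1 and 4.1. In (ii), necessity follows from Theorem 4.2. If $A$ is compact and convex, every continuous scalar variational inequality on $A$ has an exact solution, by [4, Theorem 3.1] with $Y=\mathbb R$ and $E=(0,\infty)$. Hence Lemma 2.1 (i) gives sufficiency. □

**Remark 4.1.** By (i), the degree in (ii) is optimal whenever $\lceil p\rceil$ is even, and in particular for $1<p\le2$. For the other values of $p$, it exceeds the optimal degree by at most one.

## 5. Conclusion

For convex improvement sets of positive tolerance, compactness can be removed from the existence theory of [4] on the unit ball of $\ell_p$, $1<p<\infty$, for all polynomial operators of degree at most $d$ exactly when $d<p$. For even $d\ge p$, it cannot be removed on any closed convex subset of $\ell_p$.

Two questions are left open. When $\lceil p\rceil$ is odd, we do not know whether every noncompact closed convex subset of $\ell_p$ carries a counterexample of degree $\lceil p\rceil$. When $p$ is not an integer, we have not decided whether exact solutions on the ball can fail in degree $\lfloor p\rfloor$.

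## References

[1] F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems, In: R. W. Cottle, F. Giannessi, J. L. Lions (eds.), Variational Inequalities and Complementarity Problems, pp. 151-186, Wiley, New York, 1980.

[2] G. Y. Chen, B. D. Craven, Approximate dual and approximate vector variational inequality for multiobjective optimization, J. Aust. Math. Soc. A 47 (1989), 418-423.

[3] X. Q. Yang, X. Y. Zheng, Approximate solutions and optimality conditions of vector variational inequalities in Banach spaces, J. Global Optim. 40 (2008), 455-462.

[4] L. Tang, D. Lang, X. Yang, Approximate solutions to vector variational inequalities based on improvement sets: existence, characterization, and optimality conditions, J. Nonlinear Var. Anal. 10 (2026), 735-751.

[5] C. Gutiérrez, B. Jiménez, V. Novo, Improvement sets and vector optimization, Eur. J. Oper. Res. 223 (2012), 304-311.

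[6] H. Brezis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, Ann. Inst. Fourier 18 (1968), 115-175.

[7] M. Frasca, A. Villani, A property of infinite-dimensional Hilbert spaces, J. Math. Anal. Appl. 139 (1989), 352-361.

[8] E. Ernst, M. Théra, A converse to the Lions-Stampacchia theorem, ESAIM Control Optim. Calc. Var. 15 (2009), 810-817.

[9] B. Ricceri, A remark on variational inequalities in small balls, arXiv:1912.05798, 2019.

[10] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439-445.

[11] P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633-639.

[12] A. S. Nemirovskii, S. M. Semenov, On polynomial approximation of functions on Hilbert space, Math. USSR-Sb. 21 (1973), 255-277.

[13] A. Pełczyński, A property of multilinear operations, Studia Math. 16 (1957), 173-182.

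[14] R. Alencar, K. Floret, Weak-strong continuity of multilinear mappings and the Pełczyński-Pitt theorem, J. Math. Anal. Appl. 206 (1997), 532-546.

[15] P. L. Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, part 1, Ann. Inst. H. Poincaré Anal. Non Linéaire 1 (1984), 109-145.

[16] F. E. Browder, On continuity of fixed points under deformations of continuous mappings, Summa Brasil. Math. 4 (1960), 183-191.

[17] S. B. Nadler, Continuum Theory: An Introduction, Marcel Dekker, New York, 1992.

[18] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[19] J. J. Moré, D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Statist. Comput. 4 (1983), 553-572.

[20] F. Albiac, N. J. Kalton, Topics in Banach Space Theory, Springer, New York, 2006.
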